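# Mildly Overparametrized Quadratic Nets can be Sampled at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with Gaussian noise samples a Gibbs measure, which is the Bayesian posterior of the network. Known guarantees for its speed typically degrade exponentially as the temperature falls, leave the spectral gap unquantified, or need a very wide network. In this paper, we determine the width required by two-layer networks with quadratic activations on $d$-dimensional inputs. With $2d+2$ neurons, the log-Sobolev constant is polynomially bounded for arbitrary data, and for the square loss the bound is independent of the temperature. With $4d$ neurons, it equals the top eigenvalue of the posterior covariance up to an absolute constant. With $2d$ neurons or fewer, mixing can be exponentially slow.

## 1 Introduction

Langevin dynamics is both a model of noisy training and a basic algorithm for Bayesian neural networks. Raginsky et al. (2017) reduced its analysis on non-convex losses to one number, the spectral gap of the Gibbs measure. Their general bound on the inverse gap is exponential in the dimension and the inverse temperature. Bounding it polynomially for neural networks has remained an obstacle (see Section 1.2). For example, the polynomial-time sampler of McDonald and Barron (2024) needs a number of parameters quadratic in the number of samples $n$ when the noise level is fixed.

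This leaves a basic problem open: *can Langevin dynamics on a nonlinear network with $O(n)$ parameters mix in polynomial time for every data set and every temperature, and how wide must the network be?* We settle this problem for quadratic activations.

Our architecture comes from work on optimization. Ge, Wang and Zhao (2019) study a quadratic network with $d+1$ neurons of each output sign. Neurons of one sign are then linearly dependent. Moving along a dependency adds an arbitrary positive rank-one matrix to their Gram matrix, and this rules out bad local minima. That paper does not consider sampling, where one must also rule out bottlenecks of small volume. We show that the same width does this too.

### 1.1 Our Results

The log-Sobolev constant $C_{LS}$ is the time scale on which Langevin dynamics converges. It is always at least $\Lambda$, the top eigenvalue of the covariance of the Gibbs measure, with equality for Gaussians.

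**Theorem 1 (Informal).** *Consider a two-layer quadratic network with $r\ge 2d+2$ neurons, a Gaussian prior, a convex loss and arbitrary data. At every temperature,*
$$\Lambda\le C_{LS}\le C\Big(\frac{r}{r-2d}\Big)^3\Lambda ,$$
*where $C$ is an absolute constant. If the training loss has a minimizer $W^*$, then $C_{LS}$ is bounded by a polynomial in $r$, $\|W^*\|_F$ and the prior variance, independently of the temperature.*

For $r\ge4d$ this is optimal up to a constant on every instance. The Gibbs measure need not be log-concave, and the weights need not stay near their initial values. Adding the frozen first layer of Ge et al. (2019) gives a network that can fit any labels.

**Theorem 2 (Informal).** *For a three-layer network with $O(\sqrt n)$ neurons and $O(n)$ trainable parameters, noisy gradient descent samples the posterior in polynomial time. On smoothed inputs, an inverse polynomial temperature makes the posterior fit arbitrary bounded labels.*

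The width $2d+2$ cannot be reduced, and a benign landscape does not suffice for mixing.

**Theorem 3 (Informal).** *For every even $r\le2d$, some data set makes the inverse spectral gap exponential in the inverse temperature. There are also instances with $n,d=O(r)$ and inverse polynomial temperature where all second-order stationary points are global minima, yet the inverse gap is $e^{\Omega(r)}$.*

The formal statements are Theorems 4–8.

### 1.2 Related Works

**Langevin Dynamics for Neural Networks** Kumar et al. (2025) prove a Poincaré inequality for regularized two-layer networks, without a polynomial bound on its constant. The general mean-field bounds of Chizat (2022), Nitanda et al. (2022) and Chewi et al. (2024) are exponential in the inverse temperature. McDonald and Barron (2024) use a two-stage sampler that needs, in our notation, $\Omega(\beta^2)$ parameters. Tiwary et al. (2026) study how large width improves posterior sampling, and Tsipory et al. (2026) study global convergence of Langevin training. These works treat activations that we do not. To our knowledge, no earlier result gives an exact width threshold, or matching bounds for all data and temperatures.

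**Matrix Factorizations** Benign landscapes for quadratic networks also appear in Du and Lee (2018), who show that about $\sqrt{2n}$ neurons can suffice. Maillard et al. (2024) compute the Bayes-optimal error of such networks on Gaussian inputs. The closest mixing results are by Moitra and Risteski (2020), for noisy matrix factorization near an orbit of optima, and by Li and Erdogdu (2023), for Burer–Monteiro problems under non-degeneracy assumptions. Gong et al. (2025) obtain a temperature-independent gap once the temperature is small enough, in terms of the geometry of the set of minimizers. Our upper bounds need no such assumptions.

**Functional Inequalities** Log-concavity of the Wishart density is classical, and by itself allows sampling in Gram coordinates. Our task is to control the dynamics in weight space. We use localization (Lovász and Simonovits, 1993; Klartag, 2017) and the classical one-dimensional Stein kernel. Separating an invariant part from an orbit part follows Bobkov (2003) and Barthe and Cordero-Erausquin (2013), and is also used by Moitra and Risteski (2020). Related weighted inequalities on the orthant are due to Kolesnikov and Milman (2016).

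## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. Let $\log_+=\max\{\log,0\}$ and $\mathrm{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$.

### 2.2 Network Architectures

**Two-layer network** There are $r=2m$ neurons. The output weights $a_i$ are fixed to $1$ for $i\le m$ and to $-1$ otherwise. For $W=[W_1,W_2]$ with $W_1,W_2\in\mathbb R^{d\times m}$, the output and training loss are
$$f_W(x)=\sum_{i=1}^r a_i(w_i^Tx)^2=x^T(W_1W_1^T-W_2W_2^T)x,\qquad L(W)=\frac1n\sum_{j=1}^n\ell_j(f_W(x_j)).$$
Each $\ell_j$ is smooth, convex and nonnegative. The square loss is $\ell_j(t)=(t-y_j)^2/2$.

**Three-layer network** A frozen layer maps $x_j$ to $z_j\in\mathbb R^k$, and the two-layer network is applied to $z_j$. In Ge et al. (2019), the coordinates of $z_j$ are $p$-th powers of random linear functions of $x_j$.

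### 2.3 Langevin dynamics and log-Sobolev inequalities

For an inverse temperature $\beta>0$ and a prior $\pi=N(0,I/\lambda)$, let
$$U(W)=\beta L(W)+\frac\lambda2\|W\|_F^2,\qquad \mu(dW)\propto e^{-U(W)}dW .$$
Langevin dynamics is $dW_t=-\nabla U(W_t)\,dt+\sqrt2\,dB_t$. Noisy gradient descent is the update $W\leftarrow W-\eta\nabla U(W)+\sqrt{2\eta}\,\xi$, with a fresh standard Gaussian $\xi$ at each step. Convexity of the $\ell_j$ gives, at every width,
$$\langle\nabla U(W),W\rangle\ge\lambda\|W\|_F^2+2\beta(L(W)-L(0)).\tag{1}$$

**Definition 1.** The Poincaré constant $C_P$ (the inverse spectral gap) and the log-Sobolev constant $C_{LS}$ are the smallest numbers such that, for all Lipschitz $g$,
$$\mathrm{Var}_\mu(g)\le C_P\,\mathbb E_\mu\|\nabla g\|_F^2,\qquad \mathrm{Ent}_\mu(g^2)\le2C_{LS}\,\mathbb E_\mu\|\nabla g\|_F^2.$$

With $\Lambda=\|\mathrm{Cov}(\mu)\|$, we always have $\Lambda\le C_P\le C_{LS}$. The law $\mu_t$ of $W_t$ satisfies (Bakry et al., 2014, Chapter 5)
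$$\mathrm{KL}(\mu_t\|\mu)\le e^{-2t/C_{LS}}\,\mathrm{KL}(\mu_0\|\mu).\tag{2}$$

## 3 Warm-up: Functions of the Gram Matrix

We first treat test functions that see only the Gram matrices of the neurons. The proofs are in Appendix B.

**Definition 2.** Let $W$ consist of one or two blocks $W_b\in\mathbb R^{d\times m}$. Let $S=S(W)$ be block diagonal with blocks $W_bW_b^T$. A probability measure is *Gram-convex* if its density is proportional to $e^{-V(S(W))}$ for a finite convex function $V$. A function of $W$ is *invariant* if it depends only on $S$.

Our Gibbs measure is Gram-convex with two blocks. One block corresponds to a network whose output weights are all positive. In Sections 3 and 4 we assume $m\ge d+1$ and set
$$\kappa=\frac{m-d-1}{2},\qquad \alpha=\frac m{m-d},\qquad R=\min\Big\{\mathbb E\,\mathrm{tr}\,S,\ \frac{\mathbb E\|S\|}{\kappa}\Big\}.$$
The second entry of the minimum is omitted when $\kappa=0$.

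By the Wishart change of variables, the law of $S$ on positive definite block diagonal matrices is
$$\nu(dS)\propto\det(S)^\kappa e^{-V(S)}\,dS.\tag{3}$$
Each block has $m-d$ linear dependencies among its neurons. One dependency makes $\kappa\ge0$, so $\nu$ is log-concave.

A step of fixed length in $W$ changes $S$ very little near the boundary of the cone. We therefore measure a displacement $\Delta$ at $S$ in the Riemannian metric
$$\|\Delta\|_S^2=\mathrm{tr}(\Delta S^{-1}\Delta).$$
In this metric, densities of the form (3) on a segment are Lipschitz images of a Gaussian.

**Lemma 1.** *Let $S_t=S_0+t\Delta$, with $\Delta\neq0$, be positive definite on a compact interval. Let $p(t)\propto\det(S_t)^\kappa e^{-\varphi(t)}$ be a density there, with $\varphi$ convex and finite in the interior. Let $R_p=\min\{\mathbb E_p\mathrm{tr}\,S_t,\ \mathbb E_p\|S_t\|/\kappa\}$. If $t(z)$ is the increasing map carrying $N(0,1)$ to $p$, then the curve $z\mapsto S_{t(z)}$ has speed at most $C\sqrt{R_p}$.*

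Localization extends this from segments to the whole cone.

**Lemma 2.** *For a Gram-convex $\mu$ and an invariant Lipschitz function $u$,*
$$\mathrm{Ent}_\mu(u^2)\le CR\,\mathbb E_\mu\|\nabla u\|_F^2 .$$

## 4 Sampling Nets with at Least $2d+2$ Neurons

We now pass to all functions of the weights, and then to algorithms. The proofs are in Appendix C.

### 4.1 Log-Sobolev inequality for the weights

Given $S$, each block is uniform on an orbit $\{W_bO:O\in O(m)\}$. Revealing its rows one at a time produces spheres of dimension at least $m-d$. These are connected because of the spare direction. Orbits can be arbitrarily large, so we need an inequality that charges only logarithmically for large eigenvalues.

**Lemma 3.** *Let $s_i$ be the eigenvalues of $S$. For every smooth $g$ and every $\rho>0$,*
$$\mathrm{Ent}(g^2\mid S)\le\frac{8\rho}{m-d}\,\mathbb E[\|\nabla g\|_F^2\mid S]+m\sum_i\log_+\frac{s_i}\rho\cdot\mathbb E[g^2\mid S].$$

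Next we compare $R$ with the covariance.

**Lemma 4.** *Every Gram-convex measure has $R\le C\alpha^2\Lambda$ and $R\le3\,\mathbb E\|W\|_F^2/(m-d)$.*

Lemma 2 makes large eigenvalues rare enough to absorb the last term of Lemma 3. This gives the general result.

**Theorem 4.** *Every Gram-convex measure with $m\ge d+1$ satisfies $C_P\le CR$ and $C_{LS}\le C\alpha R$. In particular,*
$$\Lambda\le C_P\le C\alpha^2\Lambda,\qquad \Lambda\le C_{LS}\le C\alpha^3\Lambda.$$

### 4.2 Sampling the two-layer neural net

It remains to show that lowering the temperature does not inflate the weights. Here we use both output signs: adding the same matrix to both Gram matrices leaves the predictions unchanged.

**Lemma 5.** *For every $W^*\in\mathbb R^{d\times r}$,*
$$\beta\,\mathbb E_\mu L+\frac\lambda4\mathbb E_\mu\|W\|_F^2\le\beta L(W^*)+\frac\lambda2\|W^*\|_F^2+\frac{rd}2 .$$

**Theorem 5 (Main theorem for two layers).** *Let $r\ge2d+2$. Then Theorem 4 applies to the Gibbs measure with $\alpha=r/(r-2d)$, and the following hold.*

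*(a) If $W^*$ minimizes $L$, then for every $\beta$,*
$$C_{LS}\le\frac{Cr}{(r-2d)^2}\Big(\|W^*\|_F^2+\frac{rd}\lambda\Big).$$

*(b) Fix any inputs and use the square loss. Generate labels from a teacher drawn from $\pi$, plus independent $N(0,n/\beta)$ noise. Then the expectation of $C_{LS}$ over the labels is at most $C\alpha^3/\lambda$.*

*(c) Suppose $\lambda=1$, $\beta\ge1$, $\|x_j\|\le1$, $\ell_j(0)\le1$ and $\ell_j''\le1$. Let $K=rd+\beta$ and $0<\varepsilon<1/2$. Then $C_{LS}\le CrK$. Noisy gradient descent, started from $\pi$ with a suitable step size, is within $\varepsilon$ of $\mu$ in total variation after a number of steps*
$$O\Big(\frac{(1+C_{LS})^2\beta^2K^3}{\varepsilon^2}\log^2\frac K\varepsilon\Big).$$

For $r\ge4d$, the bound in (b) is independent of the dimension, the sample size and the noise level. Its proof also works for one block. It therefore covers the teacher networks of Maillard et al. (2024), with additive Gaussian label noise, at any fixed ratio $m/d>1$.

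### 4.3 Sampling the three-layer neural net

**Theorem 6 (Main theorem for three layers).** *Let $k=2\lceil\sqrt n\rceil$, $r=4k$, $\|z_j\|\le1$ and $|y_j|\le1$. Use the square loss with $\lambda=1$ and $\beta\ge1$. Noisy gradient descent samples $\mu$ to accuracy $\varepsilon$ in $\mathrm{poly}(n,\beta,1/\varepsilon)$ steps. If $Z=[z_1^{\otimes2},\dots,z_n^{\otimes2}]$ has smallest singular value at least $\sigma>0$, then also*
$$C_{LS}\le C\Big(\sqrt n+\frac{n^{1/4}}\sigma\Big),\qquad \mathbb E_\mu L\le\frac C\beta\Big(n+\frac{n^{3/4}}\sigma\Big).$$

Ge et al. (2019, Lemma 4) give an inverse polynomial bound on $\sigma$ for their random degree-$p$ features on Gaussian-perturbed inputs, when $k$ is at most a $p$-dependent constant times $d^p$. Rescaling those features to norm at most one costs a polynomial factor.

## 5 Narrower Nets Mix Slowly

Both results here use the square loss, and are proved in Appendix D. Integrating (1) against $\mu$ gives $\Lambda\le\mathbb E\|W\|_F^2\le(rd+2\beta L(0))/\lambda$ at every width. So neither lower bound is explained by a large covariance.

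**Theorem 7.** *For every even $r\le2d$ and $\lambda>0$, there are a data set with at most $d(d+1)/2$ points and a constant $c_r>0$ such that $C_P\ge e^{c_r\beta}$ for all large $\beta$.*

Thus $2d+2$ is the exact threshold. The bottleneck in Theorem 7 separates weights that compute the same function. The next one is visible in the Gram matrix and is caused by volume.

**Theorem 8.** *For every large even $r$, there is a data set with $d=2r+2$, $n=4r+2$, $\|x_j\|\le1$ and $|y_j|\le1$ with the following properties at $\lambda=1$ and $\beta=nr^4/8$.*

1. *Every point with $\nabla U=0$ and $\nabla^2U\succeq0$ is a global minimum of $U$.*
2. *An invariant test function gives $C_P\ge e^{r/2}$.*

Directions orthogonal to the data remain independent Gaussians under $\mu$. So the width requirement can be stated with the rank of the data, which is at most $n$, in place of $d$. The worst-case width for rapid mixing is therefore $\Theta(\min\{n,d\})$.

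## 6 Conclusion

One spare neuron of each sign makes Langevin dynamics on a quadratic network mix rapidly, for any data and at any temperature. A constant factor more makes its log-Sobolev constant comparable to that of a Gaussian with the same covariance. The proofs rely on the quadratic activation and on fixed output weights. The corresponding thresholds for ReLU networks, and for several trained layers, are not determined here.

## A Tools

**Localization** (Klartag, 2017, Theorem 1.2). Let $\nu$ be a probability measure with positive density $\varrho$ on a bounded open convex set, and let $\nu(A)=a\in(0,1)$. Then $\nu$ is a mixture of probability measures on segments. Each gives $A$ mass $a$ and has density proportional to $\varrho$ times a log-concave function. This is the cited theorem applied to Lebesgue measure and the function $(1_A-a)\varrho$.

**Gaussian isoperimetry.** Let $\Psi$ be the standard normal distribution function and $\mathcal I=\Psi'\circ\Psi^{-1}$. For $q\le1/2$ we have $\mathcal I(q)=\mathcal I(1-q)\le Cq\sqrt{\log(1/q)}$. If $A$ has standard Gaussian measure $a$, its $\varepsilon$-neighborhood $A^\varepsilon$ has measure at least $\Psi(\Psi^{-1}(a)+\varepsilon)$.

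Suppose a probability measure with a density on a Riemannian manifold satisfies, for all Borel $A$,
$$\liminf_{\varepsilon\downarrow0}\frac{\nu(A^\varepsilon)-\nu(A)}\varepsilon\ge\frac{\mathcal I(\nu(A))}{\sqrt D}.\tag{4}$$
Then $\mathrm{Ent}_\nu(h^2)\le2D\,\mathbb E_\nu\|\nabla h\|^2$ for locally Lipschitz $h$ (Ledoux, 1988; Barthe and Maurey, 2000; Bakry et al., 2014, Section 8.5).

**Entropy.** We use four standard facts (Bakry et al., 2014, Chapter 5).

- Entropy is subadditive over product measures.
- For $h\ge0$, $\mathbb E[h\psi]\le\mathrm{Ent}(h)+\mathbb Eh\cdot\log\mathbb Ee^\psi$.
- Herbst's argument: a log-Sobolev inequality with constant $D$ for functions of a $1$-Lipschitz $u$ gives $\Pr(|u-\mathbb Eu|\ge t)\le2e^{-t^2/(2D)}$.
- Rothaus' lemma: $\mathrm{Ent}(g^2)\le\mathrm{Ent}((g-\mathbb Eg)^2)+2\mathrm{Var}(g)$.

**Spheres.** For the uniform probability measure on the unit sphere of dimension $k\ge1$ and $q=2+2/k$, Beckner (1993) gives $\|h\|_q^2\le\|h\|_2^2+\frac{q-2}k\|\nabla h\|_2^2$. If $\|h\|_2=1$, Jensen's inequality gives $\mathrm{Ent}(h^2)\le(k+1)\log\|h\|_q^2$. For $0<\theta\le1$ we have $\log(1+x)\le\log(1/\theta)+\theta x$. Combining these and rescaling,
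$$\mathrm{Ent}(h^2)\le\frac{4\theta}k\mathbb E\|\nabla h\|^2+(k+1)\log\frac1\theta\cdot\mathbb Eh^2.\tag{5}$$

**Change of drift** (Lehec, 2013, Proposition 1). For an adapted drift $v$, the law of $B_\cdot+\int_0^\cdot v_s\,ds$ has KL divergence at most $\frac12\mathbb E\int\|v_s\|^2ds$ from Wiener measure.

## B Omitted Proofs for Section 3

### B.1 Proof of Lemma 1

Let $\bar t$ be the mean of $p$ and let $\Phi=-\log p$, which is convex. We write $\Phi'$ and $\varphi'$ for right derivatives. The Stein kernel is
$$\tau(t)=\frac1{p(t)}\int_t^\infty(u-\bar t)\,p(u)\,du .$$

**Step 1: a comparison principle.** Let $w$ be positive and continuously differentiable on the interval. We claim that
$$\text{if }\ D(t):=\Phi'(t)-\frac{t-\bar t+w'(t)}{w(t)}\ \text{ is nondecreasing, then }\tau\le w.\tag{6}$$
The function $(w-\tau)p$ is locally Lipschitz in the interior, with derivative $-wpD$ almost everywhere. So it is first nondecreasing and then nonincreasing. Its limits at both endpoints are nonnegative, because $\tau p$ vanishes there. This proves (6).

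**Step 2: bounding the kernel.** By simultaneous diagonalization, $S_t=\sum_is_i(t)u_iu_i^T$, where the $u_i$ are a basis of unit vectors and the $s_i$ are positive affine functions. Then
$$\det S_t\propto\prod_is_i(t),\qquad \|\Delta\|_{S_t}^2=\sum_i\frac{(s_i')^2}{s_i(t)}.$$
Put $\bar s_i=s_i(\bar t)$. We have $\sum_i\bar s_i=\mathbb E_p\mathrm{tr}\,S_t$ and $\max_i\bar s_i\le\|S_{\bar t}\|\le\mathbb E_p\|S_t\|$.

For an index with $s_i'\ne0$, take $w=\bar s_is_i/(s_i')^2$. Then $(t-\bar t+w')/w=s_i'/\bar s_i$ is constant, so (6) gives $\tau(s_i')^2/s_i\le\bar s_i$. Summing over $i$ yields $\tau\|\Delta\|_{S_t}^2\le\mathbb E_p\mathrm{tr}\,S_t$.

If $\kappa>0$, define instead $w$ by $1/w=\kappa\sum_i(s_i')^2/(\bar s_is_i)$. This $w$ is a multiple of a harmonic mean of positive affine functions. It is therefore concave, and $w'/w$ is nonincreasing. Moreover,
$$\frac{t-\bar t}w=\kappa\sum_i\Big(\frac{s_i'}{\bar s_i}-\frac{s_i'}{s_i}\Big),\qquad\text{so}\qquad D=\varphi'-\kappa\sum_i\frac{s_i'}{\bar s_i}-\frac{w'}w .$$
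This is nondecreasing, so (6) gives $\tau\|\Delta\|^2_{S_t}\le\max_i\bar s_i/\kappa$. Together,
$$\tau(t)\,\|\Delta\|_{S_t}^2\le R_p.\tag{7}$$

**Step 3: transport from the Gaussian.** Let $F$ be the distribution function of $p$. Fix an interior point $t$. By reflection we may assume $q:=1-F(t)\le1/2$. For independent $X,X'\sim p$,
$$\tau(t)p(t)=\mathbb E[(X-X')1_{X>t\ge X'}]\ge q\int_{-\infty}^tF(u)\,du .$$
The tail $1-F$ is log-concave, so $1-F(u)\le q\exp((t-u)p(t)/q)$. Hence $F(u)\ge1/4$ whenever $0\le t-u\le\frac q{p(t)}\log\frac3{4q}$. It follows that
$$\tau(t)p(t)^2\ge\frac{q^2}4\log\frac3{4q}\ge\frac{q^2}8\log\frac1q\ge c\,\mathcal I(q)^2.$$
The map $t(z)=F^{-1}(\Psi(z))$ has derivative $\mathcal I(q)/p(t)\le C\sqrt{\tau(t)}$. The lemma follows from (7). ∎

### B.2 Proof of Lemma 2

By truncation we may take $u$ bounded. It suffices to treat $\nu$ conditioned on a bounded open convex set whose closure lies in the open cone. Such sets exhaust the cone, and all quantities in the inequality converge along an exhaustion.

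Let $\nu(A)=a\in(0,1)$ and apply localization. By (3), each segment satisfies the hypotheses of Lemma 1. The average of $R_p$ over segments is at most $R$. So segments of total weight at least $1/2$ have $R_p\le2R$.

On each of these, Lemma 1 and Gaussian isoperimetry give $A^\varepsilon$ mass at least $\Psi(\Psi^{-1}(a)+c\varepsilon/\sqrt R)$. Here the neighborhood is taken in the metric $\|\cdot\|_S$. On the other segments $A^\varepsilon$ has mass at least $a$. Averaging proves (4) with $D=CR$, so $\nu$ has log-Sobolev constant at most $CR$ in this metric.

Write $u(W)=h(S(W))$. The function $h$ is locally Lipschitz on the open cone, since we can evaluate $u$ at $W_b=[S_b^{1/2},0]$. Let $G$ be its Euclidean gradient, which exists almost everywhere. Then $\|\nabla u\|_F^2=4\,\mathrm{tr}(GSG)$, and Cauchy–Schwarz gives
$$\mathrm{tr}(G\Delta)^2\le\mathrm{tr}(GSG)\,\|\Delta\|_S^2 .$$
So the Riemannian gradient of $h$ has norm at most $\|\nabla u\|_F/2$, which proves the lemma. ∎

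## C Omitted Proofs for Section 4

### C.1 Proof of Lemma 3

The blocks are independent given $S$, so by subadditivity it suffices to treat one block. Replacing $g$ by $\sqrt{g^2+\varepsilon}$ and letting $\varepsilon\to0$, we may assume $g>0$.

Rotate $\mathbb R^d$ so that $S$ is diagonal with $s_1\ge\dots\ge s_d$. The rows of $W$ are then $\sqrt{s_i}\,o_i^T$, where $o_1,\dots,o_m$ is a uniformly random orthonormal basis of $\mathbb R^m$. All expectations below are over this basis.

For $i\le d$ and $i<j\le m$, let $D_{ij}$ differentiate along the rotation $\dot o_i=o_j$, $\dot o_j=-o_i$. Then
$$D_{ij}g=\big\langle\nabla g,\ \sqrt{s_i}\,e_io_j^T-\sqrt{s_j}\,e_jo_i^T\big\rangle,$$
where the second term is absent for $j>d$. These matrices are mutually orthogonal, with squared norms at most $2s_i$. By Bessel's inequality,
$$\sum_{i\le d}\frac1{s_i}\sum_{j>i}(D_{ij}g)^2\le2\|\nabla g\|_F^2.\tag{8}$$

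Let $g_i=\mathbb E[g^2\mid o_1,\dots,o_i]^{1/2}$. The chain rule for entropy gives
$$\mathrm{Ent}(g^2)=\sum_{i\le d}\mathbb E\,\mathrm{Ent}(g_i^2\mid o_1,\dots,o_{i-1}).$$
Given its predecessors, $o_i$ is uniform on a sphere of dimension $m-i\ge m-d$.

Fix a unit vector $v$ orthogonal to $o_1,\dots,o_i$, and rotate the whole basis in the plane of $o_i$ and $v$. This fixes $o_1,\dots,o_{i-1}$ and carries the conditional law of the later vectors to their new conditional law. Its generator is $\sum_{j>i}\langle v,o_j\rangle D_{ij}$. Therefore
$$g_i\,\partial_vg_i=\mathbb E\Big[g\sum_{j>i}\langle v,o_j\rangle D_{ij}g\ \Big|\ o_1,\dots,o_i\Big].$$
By Cauchy–Schwarz, the squared spherical gradient of $g_i$ is at most $\mathbb E[\sum_{j>i}(D_{ij}g)^2\mid o_1,\dots,o_i]$.

Apply (5) to the $i$-th term of the chain rule, with $k=m-i$ and $\theta=\min\{1,\rho/s_i\}$. Summing over $i$ and using (8) proves the lemma. ∎

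### C.2 Proof of Lemma 4

For the second inequality, use the first entry of $R$ when $m-d\le3$ and the second entry otherwise.

For the first inequality, orthogonal invariance in each block gives $\mathbb EW=0$ and $\|\mathbb ES\|=m\Lambda$. If $m=d+1$, then $R\le2dm\Lambda\le2\alpha^2\Lambda$. So assume $m-d\ge2$, which gives $\kappa\ge(m-d)/4$.

Fix a unit vector $v$ and let $s=v^TSv$. The ratio $\det(S)/s$ is the determinant of a Schur complement. The Schur complement is matrix concave, so this ratio is log-concave in $S$. By (3) and Prékopa's theorem, the density of $s$ is $s^\kappa$ times a log-concave function.

Compare it with the Gamma density of shape $\kappa+1$ and the same mean. Their ratio is log-concave, so their difference either vanishes or has sign pattern $-,+,-$. Hence the Gamma law dominates in convex order (Whitt, 1985). Since $\mathbb Es\le m\Lambda$, the choice $\theta=(\kappa+1)/(2m\Lambda)$ gives $\mathbb Ee^{\theta s}\le2^{\kappa+1}$.

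Take a $1/4$-net of the unit sphere with at most $9^{2d}$ points. Then $\|S\|$ is at most twice the maximum of $v^TSv$ over the net. By Jensen's inequality,
$$\mathbb E\|S\|\le\frac2\theta\big(2d\log9+(\kappa+1)\log2\big)\le C\alpha m\Lambda .$$
Dividing by $\kappa$ gives $R\le C\alpha^2\Lambda$. ∎

### C.3 Proof of Theorem 4

By approximation, take $g$ smooth and bounded with bounded gradient. Put $\mathcal E=\mathbb E\|\nabla g\|_F^2$ and
$$u_1=\mathbb E[g\mid S],\qquad u_2=\mathrm{Var}(g\mid S)^{1/2},\qquad u_3=\mathbb E[g^2\mid S]^{1/2}.$$
Let $O$ act by independent uniform orthogonal matrices on the blocks. Each of these invariant functions satisfies
$$|u_i(W)-u_i(W')|^2\le\mathbb E_O\,(g(WO)-g(W'O))^2.$$
So each is Lipschitz, with $\mathbb E\|\nabla u_i\|_F^2\le\mathcal E$. Also $\mathbb E\|S\|\le(m-d)R$, whichever entry attains the minimum defining $R$.

**Poincaré inequality.** A log-Sobolev inequality applied to $1+\varepsilon g$ yields a Poincaré inequality as $\varepsilon\to0$. Thus Lemma 2 gives $\mathrm{Var}(u_i)\le CR\mathcal E$. In the same way, Lemma 3 with $\rho=\|S\|$ gives
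$$u_2^2\le\frac{4\|S\|}{m-d}\,\mathbb E[\|\nabla g\|_F^2\mid S].$$
By Cauchy–Schwarz, $(\mathbb Eu_2)^2\le4R\mathcal E$. Hence
$$\mathrm{Var}(g)=\mathrm{Var}(u_1)+\mathrm{Var}(u_2)+(\mathbb Eu_2)^2\le CR\mathcal E.\tag{9}$$

**Log-Sobolev inequality.** Set $\rho=C_1mR$, where $C_1\ge8$ is chosen below. Let $\delta(W)$ be the Frobenius distance to the set $\{W:\|S(W)\|\le\rho/4\}$. Then
$$\delta^2=\sum_i\big(\sqrt{s_i}-\sqrt\rho/2\big)_+^2 .$$
This function is invariant and $1$-Lipschitz. By Markov's inequality it vanishes with probability at least $1/2$. Lemma 2 and Herbst's argument give $\mathbb E\exp(\delta^2/(C_2R))\le e$, with an absolute constant $C_2$ that does not depend on $C_1$.

For $s\ge\rho$ we have $\log(s/\rho)\le s/\rho\le4(\sqrt s-\sqrt\rho/2)^2/\rho$. Choosing $C_1\ge4C_2$ gives
$$m\sum_i\log_+\frac{s_i}\rho\le\frac{\delta^2}{C_2R}.$$
Now Lemma 3, the entropy inequality and Lemma 2 yield
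$$\begin{aligned}\mathrm{Ent}(g^2)&=\mathrm{Ent}(u_3^2)+\mathbb E\,\mathrm{Ent}(g^2\mid S)\\&\le\mathrm{Ent}(u_3^2)+8C_1\alpha R\mathcal E+\mathbb E\Big[u_3^2\frac{\delta^2}{C_2R}\Big]\\&\le2\,\mathrm{Ent}(u_3^2)+8C_1\alpha R\mathcal E+\mathbb Eg^2\\&\le C\alpha R\mathcal E+\mathbb Eg^2 .\end{aligned}$$
Apply this to $g-\mathbb Eg$. Rothaus' lemma and (9) then give $\mathrm{Ent}(g^2)\le C\alpha R\mathcal E$. The bounds in terms of $\Lambda$ follow from Lemma 4. ∎

### C.4 Proof of Lemma 5

Write $\nu\propto e^{-\Phi}$, where $\Phi=\beta L+\frac\lambda2\mathrm{tr}\,S-\kappa\log\det S$ is convex on a cone of dimension $N=d(d+1)$. We use the standard bound
$$\mathbb E\Phi\le\Phi(S^\circ)+N\qquad\text{for every }S^\circ\text{ in the open cone.}\tag{10}$$
To see it, substitute $(1-t)S+tS^\circ$ in $\int e^{-\Phi}$ and use convexity. This gives $\mathbb Ee^{t(\Phi-\Phi(S^\circ))}\le(1-t)^{-N}$. Apply Jensen's inequality and let $t\downarrow0$.

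Suppose $\kappa>0$. In terms of $\chi_i=\lambda s_i/(2\kappa)$, and up to an additive constant,
$$\Phi=\beta L+\kappa\sum_{i=1}^{2d}(\chi_i-\log\chi_i).$$
Since $\log\chi\le\chi/2$, this expression is at least $\beta L+\frac\lambda4\mathrm{tr}\,S$.

Take $S^\circ=S(W^*)+(2\kappa/\lambda)I$. It has the same predictions as $W^*$, and all its $\chi_i$ are at least $1$. So the expression at $S^\circ$ is at most $\beta L(W^*)+\frac\lambda2\|W^*\|_F^2+2d\kappa$. The lemma follows from (10), because $2d\kappa+N=rd/2$.

If $\kappa=0$, apply (10) with $S^\circ=S(W^*)+\varepsilon I$ and let $\varepsilon\to0$. ∎

### C.5 Proof of Theorem 5

**(a)** Since $\mathbb EL\ge L(W^*)$, Lemma 5 gives $\mathbb E\|W\|_F^2\le2\|W^*\|_F^2+2rd/\lambda$. Apply Theorem 4 and the second bound of Lemma 4.

**(b)** Here $\mu$ is the posterior, so its average over the labels is $\pi$. The quantity $R$ is a minimum of linear functionals of $\mu$. Its average is thus at most its value at $\pi$, which is at most $C\alpha^2/\lambda$ by Lemma 4. Apply Theorem 4.

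**(c)** Lemma 5 with $W^*=0$ gives $\mathbb E\|W\|_F^2\le4K$, so $C_{LS}\le CrK$. The assumptions imply $|\ell_j'(0)|\le\sqrt2$. Hence
$$L(W)\le C(1+\|W\|_F^4),\qquad\|\nabla^2U(W)\|\le7\beta(1+\|W\|_F^2),\qquad\nabla U(0)=0.$$
Since $L\ge0$, we have $\mathrm{KL}(\pi\|\mu)\le\beta\,\mathbb E_\pi L\le CK^3$. By (2) and Pinsker's inequality, the diffusion is within $\varepsilon/2$ of $\mu$ at time $t_0=C(1+C_{LS})\log(K/\varepsilon)$.

For each fixed integer $q\ge1$, inequality (1) bounds the drift of $\|W_t\|_F^{2q}$ by
$$2q\|W_t\|_F^{2q-2}\big(2\beta+rd+2q-2-\|W_t\|_F^2\big).$$
Thus the diffusion does not explode, and $\sup_t\mathbb E\|W_t\|_F^{2q}\le C_qK^q$.

Let $t^-=\eta\lfloor t/\eta\rfloor$ and $\eta\le(\beta K)^{-2}$. The $L^4$ norm of $\|W_t-W_{t^-}\|_F$ is at most $C(\eta\beta K^{3/2}+\sqrt{\eta K})\le C\sqrt{\eta K}$. The Hessian bound and Cauchy–Schwarz then give
$$\mathbb E\|\nabla U(W_t)-\nabla U(W_{t^-})\|_F^2\le C\eta\beta^2K^3.$$

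At multiples of $\eta$, the diffusion equals noisy gradient descent driven by the shifted path
$$B_t+\frac1{\sqrt2}\int_0^t\big(\nabla U(W_{s^-})-\nabla U(W_s)\big)\,ds.$$
Apply the change of drift bound conditionally on $W_0$, followed by data processing. The two laws at time $t_0$ have KL divergence at most $Ct_0\eta\beta^2K^3$. Choose $\eta$ to be a small constant multiple of $\varepsilon^2/(t_0\beta^2K^3)$, with $t_0/\eta$ an integer. Pinsker's inequality finishes the proof. ∎

### C.6 Proof of Theorem 6

The running time follows from Theorem 5(c) with $d=k$.

The minimum Frobenius norm solution of the equations $z_j^TTz_j=y_j$ is a combination of the matrices $z_jz_j^T$. It is therefore symmetric, and $\|T\|_F\le\sqrt n/\sigma$. Factor its positive and negative parts to obtain $W^*$ with $L(W^*)=0$ and $\|W^*\|_F^2\le\sqrt k\,\|T\|_F\le Cn^{3/4}/\sigma$. Theorem 5(a) and Lemma 5 give the two bounds. ∎

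## D Omitted Proofs for Section 5

### D.1 Proof of Theorem 7

Take the inputs $e_i$ for $i\le m$ and $e_i+e_j$ for $i<j\le m$. Label each input by its squared norm. Let $P$ and $Q$ be the top $m\times m$ blocks of $W_1$ and $W_2$.

The predictions determine $T=PP^T-QQ^T$ linearly, so $L\ge4\gamma\|T-I\|^2$ for some $\gamma=\gamma(m)>0$. If $\sigma_{\min}(P)^2\le1/2$, then $\|T-I\|\ge1/2$ and $L\ge\gamma$. Zero loss is attainable, so $\pi(L\le\gamma/2)>0$, and
$$\mu(L\ge\gamma)\le\frac{e^{-\beta\gamma/2}}{\pi(L\le\gamma/2)}.$$

Let $g=\mathrm{sign}(\det P)\min\{1,\sqrt2\,\sigma_{\min}(P)\}$. This function is $\sqrt2$-Lipschitz. Its mean is zero, because negating the first neuron preserves $\mu$ and negates $g$. On $\{L<\gamma\}$ it is locally constant and equals $\pm1$. Therefore
$$C_P\ge\frac{1-\mu(L\ge\gamma)}{2\,\mu(L\ge\gamma)}\ge e^{\beta\gamma/4}$$
for all large $\beta$. ∎

### D.2 Proof of Theorem 8

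**The data.** Name the coordinate vectors $e_*,e_0,\dots,e_{2r}$, and name the corresponding rows of $W$ by $h,c_0,\dots,c_{2r}\in\mathbb R^r$. Write $[u,v]=\sum_ia_iu_iv_i$. Set
$$\varepsilon=r^{-2},\qquad\zeta=e^{-50},\qquad(v_0,b_0)=(r,8r),\qquad(v_j,b_j)=(\zeta r,0)\ \text{ for }j\ge1.$$
For each $j$, take the two inputs $v_j^{-1/4}(e_*\pm\varepsilon e_j)$ with labels $\pm2\varepsilon b_j/\sqrt{v_j}$. The norm bounds hold for large $r$. Expanding the squares gives $\beta L=H_1+H_2$, where
$$H_1=\sum_j\frac{([h,c_j]-b_j)^2}{2v_j},\qquad H_2=\sum_j\frac{\xi_j^2}{8v_j},\qquad\xi_j=\frac{[h,h]}\varepsilon+\varepsilon[c_j,c_j].$$

**The landscape.** Let $M$ be the gradient of $\beta L$ with respect to $W_1W_1^T-W_2W_2^T$. Its principal submatrix on $e_0,\dots,e_{2r}$ is diagonal, with entries $M_{jj}=\varepsilon\xi_j/(4v_j)$.

At a stationary point, (1) gives $\beta L(W)\le\beta L(0)=32r$. Hence $|\xi_j|\le16\sqrt{rv_j}$, and $|M_{jj}|\le4\varepsilon/\sqrt\zeta<1/2$ for large $r$. So both matrices $I\pm2M$ have rank at least $d-1$. Stationarity says
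$$(I+2M)W_1=0,\qquad(I-2M)W_2=0,$$
and thus each block has rank at most $1<m$.

We now use the direction of Ge et al. (2019, Lemma 2). Choose a unit vector $u$ with $W_1u=0$. For any $z$, replacing $W_1$ by $W_1+tzu^T$ adds $t^2zz^T$ to its Gram matrix. So $\nabla^2U\succeq0$ forces $I+2M\succeq0$, and likewise $I-2M\succeq0$.

Writing $U=V(S)$, we have shown that $\nabla V(S)\succeq0$ and $\langle\nabla V(S),S\rangle=0$. By convexity, $S$ minimizes $V$ over the positive semidefinite cone. This proves the first claim.

**The bottleneck.** First consider $\mu_1\propto e^{-H_1}\pi$. Under $\pi$, given $h$, the variables $[h,c_j]$ are independent $N(0,\|h\|^2)$. Integrating them out shows that $h$ has a uniform direction under $\mu_1$, independent of its length. It also shows that $t=\|h\|^2/r$ has density proportional to
$$\frac{e^{r\psi(t)/2}}{t\sqrt{1+t}},\qquad\psi(t)=\log t-t-2\log\Big(1+\frac t\zeta\Big)-\frac{64}{1+t}.$$

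Let $J_1=[\zeta,2\zeta]$, $J_2=[1,2]$ and $J_3=[5,6]$. Then
$$\begin{aligned}\psi&\ge-50-2\zeta-2\log3-64>-120&&\text{on }J_1,\\ \psi&\le-1-100-64/3<-122&&\text{on }J_2,\\ \psi&\ge\log6-6-100-2\log7-64/6>-120&&\text{on }J_3.\end{aligned}$$
Hence $\mu_1(t\in J_2)\le Ce^{-r}\mu_1(t\in J_i)$ for $i=1,3$.

We next restore the factor $e^{-H_2}\le1$. Condition on a value $t\le6$ under $\mu_1$. We have $[h,h]=rt(2X-1)$ with $X\sim\mathrm{Beta}(r/4,r/4)$, which is symmetric and unimodal. So $|[h,h]|\le\varepsilon$ with probability at least $\varepsilon/(6r)$.

Given $h$, each $c_j$ is Gaussian with covariance at most $I$. Only $c_0$ has a nonzero mean, of norm $b_0\|h\|/(v_0+\|h\|^2)\le4\sqrt r$. By Markov's inequality, for large $r$ we have $\sum_j\|c_j\|^2\le6r^2$ with conditional probability at least $1/2$.

On these two events, every $|\xi_j|\le7$, so $H_2\le C$. Thus $\mathbb E_{\mu_1}[e^{-H_2}\mid t]\ge cr^{-3}$ for $t\le6$, and
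$$\mu(t\in J_2)\le Cr^3e^{-r}\min_{i=1,3}\mu(t\in J_i).$$

Finally, take $g=\min\{1,(t-1)_+\}$, which is invariant. Its variance is at least $\frac14\min_{i=1,3}\mu(t\in J_i)$. Its gradient satisfies $\|\nabla g\|_F^2\le(8/r)\,1_{t\in J_2}$. Therefore $C_P\ge cr^{-2}e^r\ge e^{r/2}$ for large $r$. ∎
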